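# Goal reaching from marginal confidence bounds: a counterexample and a threshold tight up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent can inherit uniform goal reaching from a basis policy whose entire trajectories obey a $\mathcal{KL}$ bound with probability $1-\eta$. We ask whether it suffices that the bound hold with this probability at each time separately, from every initial state.

We consider stationary basis policies and environments with locally bounded steps. Near the goal, we assume that one step of the basis policy increases the distance by at most a constant factor. We also assume that the bound there is at most a constant times each of the initial distance and $e^{-bt^\alpha}$, where $0<\alpha\le1$.

In this class, the critical value of $\eta$ lies between $2^{-1/\alpha}/23$ and $2\cdot2^{-1/\alpha}$. Above this range, we construct a scalar environment in which every agent that eventually hands control to the basis policy has almost surely unbounded trajectories from every start outside the goal. Below it, critic-gated agents that follow the basis policy near the goal obey a bound on entire trajectories at every confidence level. For $\alpha=1$, any positive confidence suffices. For rates $\exp(-t^{o(1)})$, even bounds at all confidence levels together do not.

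## 1 Background and problem statement

Let $(\mathbb S,\mathbb A,p,r)$ be a Markov decision process (MDP) with a finite-dimensional normed state space, a compact action space and a transition density $p$. The reward $r$ plays no role below. The goal $\mathbb G$ is a compact neighborhood of the origin, and $d(s)$ is the distance from $s$ to $\mathbb G$. A stationary Markov *basis policy* $\pi_0$ is given. We write $\mathbb P_s$ for the law of its trajectory from $s$.

Osinenko et al. [1] combine $\pi_0$ with an arbitrary learner. A learned action is applied when the critic beats its record by a margin $\bar\nu$, or otherwise with a relaxation probability $\lambda^t$. At all remaining steps $\pi_0$ acts.

Their overshoot and reaching time guarantees [1, Theorems 2 and 3] assume that $\pi_0$ obeys a bound $\beta\in\mathcal{KL}$ with probability $1-\eta$ from every initial state. That hypothesis leaves time unquantified, and there are two ways to quantify it:

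$$\forall s\quad \mathbb P_s\big[\forall t\ \ d(S_t)\le\beta(d(s),t)\big]\ge1-\eta, \tag{1}$$

$$\forall s\ \ \forall t\quad \mathbb P_s\big[d(S_t)\le\beta(d(s),t)\big]\ge1-\eta. \tag{2}$$

The proofs in [1] use (1). We call a pair $(\beta,\eta)$ satisfying (2) a *marginal certificate*. It constrains only one quantile of the distance at each time, for instance the median. Our question is when this much weaker information still yields goal reaching.

Some regularity is needed. Independent states that lie in $\mathbb G$ with probability $1-\eta$, and far from it otherwise, admit a marginal certificate and do not converge. We therefore assume throughout:

- **(A1)** Under any action, $d(S_{t+1})\le\rho(d(S_t))$ almost surely, for a finite nondecreasing function $\rho$.
- **(A2)** There is $L\ge1$ such that $\mathbb P_s[d(S_1)\le L\,d(s)]=1$ whenever $d(s)\le1$.

Assumption (A1) follows from the step bound in [1, Theorem 3]. Assumption (A2) holds, for example, when the closed loop keeps $\mathbb G$ invariant and is Lipschitz in the state, uniformly in the noise.

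We say that $\beta$ has *order* $\alpha\in(0,1]$ if, for some $C\ge1$ and $b>0$,

$$\beta(v,t)\le C\min\{v,\ e^{-bt^\alpha}\}\qquad\text{for all } v\le1,\ t\ge0. \tag{3}$$

The exponential bounds $Cve^{-bt}$ of [1, Example 1] have order one.

An *agent* decides at each step, from the past, whether to draw a fresh action from $\pi_0$ or to apply an arbitrary *learned* action. We use two properties:

- **(B1)** Learned actions occur only at relaxation times and at no more than $N(d(s_0))$ other times, where $N$ is finite and nondecreasing. Step $t$ is a relaxation time with probability at most $\lambda^t$, where $\lambda<1$.
- **(B2)** For some $h>0$, the agent uses $\pi_0$ whenever $d(S_t)\le h$.

Algorithm 1 of [1] satisfies (B1) with $N(v)=\lfloor\hat\kappa_{\rm up}(v+\operatorname{diam}\mathbb G)/\bar\nu\rfloor$. Property (B2) is the role of the first modification in [1, Theorem 3], and it is explicit in the revised version [2].

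Let $\eta_c(\alpha)$ be the supremum of those $\eta\in[0,1)$ with the following property. Whenever (A1) and (A2) hold and $\pi_0$ has a marginal certificate $(\beta,\eta)$ of order $\alpha$, every agent satisfying (B1) and (B2) has $d(S_t)\to0$ almost surely.

### 1.1 Contribution

We prove that, for all $\alpha\in(0,1]$,

$$\max\Big\{\tfrac1{23}\,2^{-1/\alpha},\ \ 2^{2\alpha-1}-1\Big\}\ \le\ \eta_c(\alpha)\ \le\ 2\cdot2^{-1/\alpha}. \tag{4}$$

These inequalities also give $\frac12(1-\alpha)\le1-\eta_c(\alpha)\le3(1-\alpha)$. Thus both the critical failure probability and the critical confidence are determined up to absolute constants.

The upper bound comes from an explicit environment in which the overshoot and reaching time guarantees fail with probability one. The lower bound comes with a stronger conclusion than convergence: a bound of the form (1) for the agent, at any desired confidence.

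## 2 Related work

The policy wrappers of [3, 4] explicitly assume (1). The 2026 revision [2] of [1] instead assumes a bound at each separate time, but on the mean: $\mathbb E_s\,d(S_t)\le\beta(d(s),t)$. It obtains almost sure settling when $\beta(v,\cdot)$ is summable [2, Theorem 2]. The union bound behind that result is unavailable under (2), where each time carries the same failure probability $\eta$.

The distinction between marginal and trajectory-wise stability in probability is classical; see Khasminskii [5]. For linear equations, [5] also upgrades uniform convergence in probability to exponential stability. Lyapunov theory for the trajectory-wise notion in discrete time is developed in [6, 7].

It is elementary that convergence in probability does not imply almost sure convergence. The difficulty here is that the certificate must hold from every state, including states in the middle of an excursion, while (A2) forces excursions to build up gradually. We are not aware of an earlier threshold relating confidence to decay rate.

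Ottaviani's inequality and the John–Strömberg theorem [8] turn two-sided quantile bounds on increments or oscillations into maximal or tail bounds. See [9] for John–Nirenberg inequalities for processes. Our hypothesis is one-sided, and the example shows that it permits polynomial growth at every confidence level. The dyadic chaining step in Lemma 3 is the standard Rademacher–Menshov argument.

## 3 Suggested construction

Measure the distance to the goal in levels, one level per factor of two. We want a process that climbs many levels, one at a time. Yet, from any state and at any prescribed later time, it should be higher than its start with probability at most about $\theta$.

To gain $2^{k+1}$ levels, the process gains $2^k$ levels twice, but it keeps the first gain only with probability $\theta$. Otherwise it falls back and runs through the second climb without moving, before trying again. Real and idle second climbs have the same distribution of duration, so the real one is seen only a fraction $\theta$ of the time. Doubling the height multiplies the expected duration by $2/\theta$.

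This is implemented by a binary counter with an extra symbol $*$ for an idle climb.

> **Construction 1 (counter with unreliable carries).** Fix $1>\theta_0\ge\theta_1\ge\dots>0$. The state of a $K$-digit counter is a word $w=(w_0,\dots,w_{K-1})\in\{0,1,*\}^K$. One step is as follows.
>
> 1. If all digits equal $1$, the counter *overflows* and stops.
> 2. Otherwise, let $j$ be the least index with $w_j\ne1$, and set $w_0,\dots,w_{j-1}$ to $0$.
> 3. If $w_j$ is $*$, it becomes $0$. If instead it is $0$, it becomes $1$ with probability $\theta_j$ and $*$ otherwise.
>
> The *reading* $R(w)$ is the sum of $2^k$ over all $k$ such that $w_k=1$ and no digit above $k$ is a star.

The environment runs such counters with $K=0,1,2,\dots$ digits in turn, and the reading determines the level. This yields the main result.

**Theorem 1.** *Let $0<\alpha<1$ and $2^{1-1/\alpha}<\eta<1$. There are an MDP with $\mathbb S=\mathbb R$, $\mathbb G=[-1,1]$ and two actions, and a basis policy $\pi_0$, such that:*

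1. *(A1) and (A2) hold with $\rho(v)=4v$ and $L=4$;*
2. *$\pi_0$ has a marginal certificate $(\beta,\eta)$ of order $\alpha$;*
3. *for every $s_0\notin\mathbb G$ and every agent satisfying (B1), $\limsup_{t\to\infty}d(S_t)=\infty$ almost surely.*

No construction can improve on this value of $\eta$ by more than a constant factor.

**Theorem 2.** *Assume (A1) and (A2). Let $\pi_0$ have a marginal certificate $(\beta,\eta)$ of order $\alpha\in(0,1]$, where*

$$\eta<2^{2\alpha-1}-1\qquad\text{or}\qquad\eta\le2^{-1/\alpha}/23. \tag{5}$$

*Let the agent satisfy (B1) and (B2). Then for all $\varepsilon>0$ and $\alpha'\in(0,\alpha)$ there is $\kappa\in\mathcal K_\infty$ such that*

$$\forall s_0\quad\mathbb P\big[\forall t\ \ d(S_t)\le\kappa(d(s_0))\,e^{-t^{\alpha'}}\big]\ge1-\varepsilon. \tag{6}$$

In particular, certificates at all confidence levels suffice if they share some positive order. The next result shows that rates slower than every stretched exponential do not suffice.

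**Theorem 3.** *Let $\varphi\in\mathcal K_\infty$ satisfy $\varphi(t)=o(t^\alpha)$ for every $\alpha>0$. There are a single MDP and basis policy with properties 1 and 3 of Theorem 1 that admit, for every $\eta\in(0,1)$, a marginal certificate $(\beta_\eta,\eta)$ with*

$$\beta_\eta(v,t)\le C_\eta\min\{v,\ (1+v)e^{-\varphi(t)}\}\qquad\text{for all }v,t\ge0.$$

**Remark 1.** At confidence $99.9\%$, order $1/5$ is sufficient and order $1/11$ is not. At order one, (5) allows every $\eta<1$. Thus, under the assumptions of Theorem 2, an exponential bound that holds at each time with probability $1\%$ forces almost sure convergence.

**Remark 2.** In the examples, $\liminf_t d(S_t)=0$ almost surely under $\pi_0$. They are therefore consistent with the basic guarantee [1, Theorem 1]. They show that (1) cannot be replaced by (2) in [1, Theorems 2 and 3], already for a learner that imitates $\pi_0$. The environment itself is easy to solve, since its second action at least halves the distance at each step.

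**Remark 3.** For $\varphi(t)=\ln^2(1+t)$, every $\beta_\eta(v,\cdot)$ in Theorem 3 is summable. Hence the summable bound on the mean in [2] cannot be replaced by summable bounds on all quantiles.

### 3.1 Limitations

We do not determine $\eta_c(\alpha)$ exactly for $\alpha<1$; the bounds in (4) differ by a factor of at most $46$. Theorem 2 uses (A2) and the linear gain in (3), and it loses an arbitrarily small amount in the exponent. The transition densities of the examples are measurable but not continuous in the state, which the setting of [1] permits.

## 4 Conclusion

For the class considered, confidence and decay rate can be traded against each other. A marginal bound with rate $e^{-bt^\alpha}$ guarantees goal reaching along entire trajectories when its failure probability is a small multiple of $2^{-1/\alpha}$. When that probability exceeds $2\cdot2^{-1/\alpha}$, such a bound is compatible with almost surely unbounded trajectories.

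# Technical appendix

## A Formal analysis

### A.1 Recalls and definitions

The class $\mathcal K$ consists of continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The class $\mathcal K_\infty$ consists of the unbounded ones. A continuous $\beta$ belongs to $\mathcal{KL}$ if each $\beta(\cdot,t)$ is in $\mathcal K$ and each $\beta(v,\cdot)$, $v>0$, decreases strictly to zero. We write $\le_{\rm st}$ for stochastic domination.

We repeatedly use the following coupling. From a stopping time $n$ on, the agent's trajectory can be coupled with a *basis continuation*, whose conditional law given the past is $\mathbb P_{S_n}$. The two agree until the agent next applies a learned action. To obtain this, use the same action and transition draws for both until then.

### A.2 Proof of main theorem

Put $T_k:=\prod_{j<k}(2/\theta_j)$, so that $T_0=1$ and $T_{k+1}\ge2T_k$. For a counter started at $w$, let $w(t)$ be its word after $t$ steps. Let $\sigma$ be the number of the step at which it overflows.

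A step raises the reading by at most one. Indeed, the reading does not change if the word contains a star. Otherwise it increases by one or decreases by $2^j-1$.

**Lemma 1.** *For a $K$-digit counter:*

1. *$\mathbb E\sigma=T_K$ from the zero word, and $\mathbb E\sigma\le2T_K$ from any word;*
2. *from any word $w$, and for all integers $t,j\ge0$,*

$$\mathbb P\big[\sigma>t,\ R(w(t))\ge R(w)+2^j\big]\le\theta_j\,\mathbb P[\sigma>t].$$

**Proof.** The lowest $k$ digits run as a $k$-digit counter that restarts from zero after each overflow. Call these overflows *carries* into digit $k$. That digit changes exactly when it receives a carry.

For claim 1, the empty counter overflows in one step. From the zero word, a $(k+1)$-digit counter needs $2G$ carries into digit $k$. Here $G$ is geometric with mean $1/\theta_k$ and is independent of the gaps between carries. This gives the mean $T_{k+1}$ by induction.

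From any word, the expected number of carries needed after the first one is at most $2/\theta_k$. Hence the worst-case means $U_k$ satisfy $U_{k+1}\le U_k+T_{k+1}$, and $U_K\le\sum_{k\le K}T_k\le2T_K$.

For claim 2, suppose first that $w$ has no star. For each $k$ with $w_k=0$, let $E_k$ be the event that $\sigma>t$ and $k$ is the highest position at which $w(t)$ differs from $w$. These events are disjoint.

On $E_k$, the last change of digit $k$ up to time $t$ was a random choice between $1$ and $*$, and no carry has reached that digit since. Reversing the choice therefore changes nothing else in the path up to time $t$. This is a bijection between the paths in $E_k$ with $w_k(t)=1$ and those with $w_k(t)=*$. Corresponding paths have probabilities in the ratio $\theta_k:(1-\theta_k)$. Thus

$$\mathbb P[E_k,\ w_k(t)=1]=\theta_k\,\mathbb P[E_k]. \tag{7}$$

Now suppose $R(w(t))\ge R(w)+2^j$, and let $k$ be the highest differing position. If $w_k(t)$ were $*$ or $0$, we would have $R(w(t))\le R(w)$. Hence $w_k(t)=1$ and $w_k=0$. The readings then differ by less than $2^{k+1}$, so $k\ge j$. Summing (7) over $k\ge j$ proves the claim.

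If $w$ has a star, the reading stays constant until the highest star is erased. This happens before overflow and leaves a star-free word with the same reading. Apply the previous case at that stopping time. ∎

Next, we join the counters into a Markov chain on a countable set of *modes*. Fix $\delta\in(0,1/2]$. Cycle $K\ge0$ has two kinds of modes, each with a level $Y$:

- *inner* modes $(K,w)$, $w\in\{0,1,*\}^K$, of level $R(w)-2^K\in[-2^K,-1]$;
- *outer* modes $[K,i]$, $0\le i<2^K$, of level $i$.

Inner modes follow the counter. An overflow leads to $[K,0]$ with probability $\delta\theta_K$. From $[K,i]$ with $i+1<2^K$, the chain moves to $[K,i+1]$ with probability $\delta\theta_K$. Every other transition at an overflow or from an outer mode leads to the zero word of cycle $K+1$. By construction, $Y_{t+1}\le Y_t+1$.

**Lemma 2.** *From every mode, and for all integers $j,k\ge0$,*

$$\mathbb P[Y_t\ge Y_0+2^j]\le(1+\delta)\theta_j\qquad(t\ge0), \tag{8}$$

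$$\mathbb P\big[Y_t\ge\min\{Y_0,-2^k\}+2^j\big]\le(1+\delta)\theta_j+6T_k/t\qquad(t\ge1). \tag{9}$$

*If $\sum_K\theta_K^{\,i}=\infty$ for every $i\ge1$, then $\limsup_tY_t=\infty$ almost surely.*

**Proof.** Let $K$ be the initial cycle. Each later cycle starts at a level below $Y_0$. Apply Lemma 1 to the initial inner phase, if there is one, and at the start of each later inner phase. The probability that time $t$ lies in a given inner phase and $Y_t\ge Y_0+2^j$ is at most $\theta_j$ times the probability that $t$ lies in that phase. So inner modes contribute at most $\theta_j$ to (8).

Suppose the mode at time $t\ge1$ is outer, belongs to cycle $K'\ge K$, and has $Y_t\ge Y_0+2^j$. Then $2^j<2^{K'}+2^K\le2^{K'+1}$, so $K'\ge j$. Given the preceding mode, a transition into such a mode has probability at most $\delta\theta_j$. This proves (8).

For (9), let $\tau$ be the first time with $Y_t\le-2^k$. We claim that $\mathbb E\tau\le6T_k$, and we may assume $Y_0>-2^k$.

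If the initial mode is inner and $K\ge k$, this assumption forces digits $k,\dots,K-1$ to equal $1$. The counter then overflows as soon as its lowest $k$ digits do. So, whether or not $K\ge k$, the initial inner phase has mean length at most $2T_k$. Any outer phase has mean remaining length at most $2$. Finally, $\tau$ occurs no later than the next start of a cycle with index at least $k$. Therefore

$$\mathbb E\tau\le2T_k+2+\sum_{1\le i<k}(T_i+2)\le6T_k.$$

Markov's inequality, together with (8) applied at $\tau$, gives (9).

Every cycle ends almost surely. Each later cycle $K'$ with $2^{K'}>i$ reaches level $i\ge0$ with probability $(\delta\theta_{K'})^{i+1}$, independently of the other cycles. The last claim follows from the second Borel–Cantelli lemma. ∎

**Proof of Theorem 1.** Let $\mathbb S=\mathbb R$, $\mathbb G=[-1,1]$ and $\mathbb A=\{0,1\}$. Every integer $y$ is the level of countably many modes. Partition $(2^{y-1},2^y]$ into intervals $I_x$ of positive length, one for each mode $x$ of level $y$. A state $s\notin\mathbb G$ has mode $x$ if $d(s)\in I_x$. The transitions are:

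- From $s\notin\mathbb G$, action $0$ draws the next mode $x'$ from the chain, and then a state uniformly from $1+I_{x'}$.
- From $s\notin\mathbb G$, action $1$ draws a state uniformly from $(1,\,1+d(s)/2]$.
- From $s\in\mathbb G$, both actions draw a state uniformly from $\mathbb G$.

Let $\pi_0$ always choose action $0$. Transition densities exist, and $d(S_{t+1})\le4d(S_t)$ under both actions. This is property 1. A trajectory started outside $\mathbb G$ never enters it.

Take $\theta_j\equiv\theta:=2^{1-1/\alpha}$ and $\delta:=(\eta-\theta)/2$. Then $T_k=2^{k/\alpha}$. For $t\ge t_0:=6/\delta$, let $k$ be the largest integer with $6T_k\le\delta t$. Since $2^{k+1}>(\delta t/6)^\alpha$,

$$2^{-2^k}\le e^{-\varphi(t)},\qquad\text{where }\ \varphi(t):=\tfrac{\ln2}{2}(\delta t/6)^\alpha.$$

Outside $\mathbb G$ we have $d(S_t)\le2^{Y_t}$ and $2^{Y_0}<2d(s)$. Take $j=0$, and use (9) for $t\ge t_0$ and (8) for $t<t_0$. For every $t$, with probability at least $1-\eta$,

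$$d(S_t)\le C\min\{v,\ (1+v)e^{-\varphi(t)}\},\qquad v:=d(s),\quad C:=2^{2^j}e^{\varphi(t_0)}. \tag{10}$$

This also holds trivially for $s\in\mathbb G$. Define

$$\beta(v,t):=\frac{2C}{v^{-1}+(1+v)^{-1}e^{\varphi(t)}},\qquad\beta(0,t):=0. \tag{11}$$

This function belongs to $\mathcal{KL}$ and lies between the bound in (10) and twice that bound. Property 2 follows.

By Lemma 2, the basis continuation from any state outside $\mathbb G$ is almost surely unbounded. Hence, for each $n$, the agent has probability zero of staying bounded while taking no learned action from time $n$ on. By (B1) and the first Borel–Cantelli lemma, learned actions almost surely cease. A union over $n$ gives property 3. ∎

**Proof of Theorem 3.** Use the same environment with $\delta=1/2$ and slowly decreasing $\theta_k$. By the assumption on $\varphi$, there are strictly increasing integers $k_m\ge2^m$, $m\ge2$, such that

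$$\varphi\big((2m)^{2k+2}\big)\le2^k\ln2\qquad\text{for all }k\ge k_m.$$

Set $\theta_k=1/m$ for $k_m\le k<k_{m+1}$, and $\theta_k=1/2$ for $k<k_2$. Then $\theta_k\to0$, while $\theta_k\ge1/\log_2k$ for $k\ge k_2$. The last claim of Lemma 2 applies, and properties 1 and 3 follow as before.

For $t\ge1$, let $k=k(t)$ be the largest integer with $T_k\le\sqrt t$. Then $t<T_{k+1}^2\le(2/\theta_k)^{2k+2}$. Hence $2^{-2^k}\le e^{-\varphi(t)}$ once $k(t)\ge k_2$.

Given $\eta$, choose $j$ with $\frac32\theta_j\le\eta/2$. Choose $t_0$ with $6/\sqrt{t_0}\le\eta/2$ and $k(t_0)\ge k_2$. Then (8) and (9) again give (10), and (11) is the required certificate. ∎

### A.3 On trajectory-wise convergence moduli

Throughout this subsection, the assumptions of Theorem 2 hold. We may take $\eta>0$. Under $\pi_0$, define the depth and its loss by

$$Z_t:=-\ln\min\{d(S_t),1\}\in[0,\infty],\qquad D_{n,t}:=(Z_n-Z_t)^+\quad(n\le t).$$

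By (A2), the value $Z=\infty$ is absorbing. We set $D_{n,t}=0$ if $Z_n=\infty$. With $c:=\ln C$, conditions (A2), (2) and (3) give

$$D_{n,n+1}\le\ln L,\qquad D_{n,t}\le D_{n,u}+D_{u,t},\qquad\mathbb P_s[D_{0,t}>c]\le\eta \tag{12}$$

for all $s$ and $n\le u\le t$. The key point is that depth is lost more slowly than the certificate gains it.

**Lemma 3.** *There are $a\in(0,\alpha)$ and $A<\infty$ such that $\mathbb E_s\max_{t\le T}D_{0,t}\le AT^a$ for all $s$ and $T\ge1$.*

**Proof.** The function $x\mapsto\sup_s\mathbb P_s[D_{0,2^k}>c+x]$, $x\ge0$, is nonincreasing, right-continuous and eventually zero. It is thus the tail of a bounded variable $X_k\ge0$. By (12) and the Markov property,

$$\mathbb P[X_k>0]\le\eta,\qquad X_{k+1}\le_{\rm st}c+X_k+X_k', \tag{13}$$

where $X_k'$ is an independent copy of $X_k$. We first find $q\ge1$ and $a_0\in[1/q,\alpha)$ such that

$$\|X_k\|_q=O(2^{ka_0}). \tag{14}$$

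Write $X,X'$ for $X_k,X_k'$.

*Case $\eta<2^{2\alpha-1}-1$.* By Cauchy–Schwarz, $(\mathbb EX)^2\le\eta\,\mathbb EX^2$. Hence

$$\|X_{k+1}\|_2\le c+\sqrt{2+2\eta}\,\|X_k\|_2.$$

This gives (14) with $q=2$ and $a_0=\frac12\log_2(2+2\eta)<\alpha$.

*Case $\eta\le2^{-1/\alpha}/23$.* Take $q:=1/\alpha+1/3$, so that $\eta2^q\le1/18$. Put $g(u):=u-\frac23u^{3/2}$ for $0\le u\le1$, and $g(u):=\frac13$ for $u\ge1$. This function is nondecreasing and $1$-Lipschitz. On $[0,1]$,

$$g(u)\ge u/3,\qquad g(2u)\le2g(u)-\tfrac13u^{3/2}. \tag{15}$$

For $u\le\frac12$, the second inequality follows from $\frac23(2\sqrt2-2)>\frac13$. On $[\frac12,1]$, its right side is concave and is at least $\frac13$ at both endpoints.

For a bounded variable $V\ge0$, define

$$\Phi(V):=\int_0^\infty g\big(\mathbb P[V^q>y]/\eta\big)\,dy.$$

This functional is monotone under $\le_{\rm st}$. Moreover, $\Phi(V)^{1/q}$ is the $L^q$ norm of a variable with tail $x\mapsto g(\mathbb P[V>x]/\eta)$. Minkowski's inequality therefore gives

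$$\Phi(V+c)^{1/q}\le\Phi(V)^{1/q}+c.$$

Set

$$u(y):=\frac{\mathbb P[X^q>y]}\eta\le1,\qquad J:=\int_0^\infty u(y)^{3/2}dy,\qquad\Gamma:=\mathbb E\big[(X+X')^q-\max(X,X')^q\big].$$

We have

$$\mathbb P[(X+X')^q>y]\le2\eta\,u(y)+\mathbb P\big[\max(X,X')^q\le y<(X+X')^q\big],$$

and the last term integrates to $\Gamma$. The Lipschitz property of $g$ and (15) yield

$$\Phi(X+X')\le2\Phi(X)-J/3+\Gamma/\eta. \tag{16}$$

It remains to bound $\Gamma$. Its integrand vanishes unless both variables are positive. Let $0<x'\le x$. If $x'\le x/2$, then $x+x'\le\frac32x$. Otherwise $x+x'\le2x^{3/5}(x')^{2/5}$, because $(1+z)/2\le z^{2/5}$ on $[\frac12,1]$ by concavity and a check of the endpoints. Consequently,

$$\Gamma\le2\eta\,(3/2)^q\,\mathbb EX^q+2^{q+1}\,\mathbb EX^{3q/5}\,\mathbb EX^{2q/5}.$$

By (15), $\mathbb EX^q\le3\eta\,\Phi(X)$. We may assume $J>0$, since otherwise $X=0$. For $\zeta\in\{\frac25,\frac35\}$, split the next integral at $J$. Using $u\le1$ below $J$, and Hölder's inequality with exponents $\frac32$ and $3$ above $J$, we get

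$$\mathbb EX^{\zeta q}=\eta\int_0^\infty u(y)\,\zeta y^{\zeta-1}dy\le\eta J^\zeta\big(1+\zeta(2-3\zeta)^{-1/3}\big).$$

The two factors in parentheses are below $1.44$ and $2.03$, so their product is below $3$. Therefore

$$\Gamma/\eta\le6\eta\,(3/2)^q\,\Phi(X)+6\eta\,2^qJ\le\tfrac13(3/4)^q\,\Phi(X)+J/3.$$

The terms with $J$ cancel in (16). Together with (13), this gives

$$\Phi(X_{k+1})^{1/q}\le c+\mu^{1/q}\,\Phi(X_k)^{1/q},\qquad\mu:=2+\tfrac13(3/4)^q.$$

Since $\mathbb EX_k^q\le3\eta\,\Phi(X_k)$, (14) holds with $a_0:=q^{-1}\log_2\mu\ge1/q$. Using $q(3/4)^q\le1/(e\ln\frac43)<1.28$, we find

$$\log_2\mu\le1+\frac{(3/4)^q}{6\ln2}<1+\frac1{3q}<1+\frac\alpha3=q\alpha.$$

Thus $a_0<\alpha$.

*Passage to the maximum.* By (14), $\|D_{0,2^k}\|_q\le A_02^{ka_0}$ for some $A_0$, uniformly in $s$. Every interval $[0,t]$ with $t\le2^K$ is a union of aligned dyadic intervals, at most one of each length. By (12) and the Markov property,

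$$\Big\|\max_{t\le2^K}D_{0,t}\Big\|_q\le\sum_{k=0}^K\Big\|\max_{i<2^{K-k}}D_{i2^k,(i+1)2^k}\Big\|_q\le\sum_{k=0}^K2^{(K-k)/q}A_02^{ka_0}\le(K+1)A_02^{Ka_0}.$$

Any $a\in(a_0,\alpha)$ now works. ∎

**Lemma 4.** *For all $\varepsilon>0$ and $\alpha'\in(0,\alpha)$, there is $h_*>0$ such that $d(s)\le h_*$ implies*

$$\mathbb P_s\big[\forall t\ \ d(S_t)\le d(s)^{1/4}e^{-t^{\alpha'}}\big]\ge1-\varepsilon.$$

**Proof.** Fix $\bar\alpha$ with $\max\{a,\alpha'\}<\bar\alpha<\alpha$. For large $z$, put

$$T:=\lfloor z^{1/\bar\alpha}\rfloor,\qquad n:=\big\lceil((2z+c)/b)^{1/\alpha}\big\rceil,\qquad m:=\lfloor T/n\rfloor.$$

A *stage of size $z$* starts at depth at least $z$. It succeeds, and ends, when the depth reaches $2z$ or more, provided this happens within $T$ steps and before the depth falls below $z/2$.

Count time from the start of the stage. A failure implies one of two events.

- The loss $\max_{t\le T}D_{0,t}$ exceeds $z/2$. By Lemma 3, this has probability at most $2Az^{a/\bar\alpha-1}$.
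- We have $z/2\le Z_{in}<2z$ for all $i=0,\dots,m$. At each of these times $d\le1$. By (2) and (3), the depth $n$ steps later is at least $2z$ with conditional probability at least $1-\eta$. So this event has probability at most $\eta^m$.

Since $m$ grows like a positive power of $z$, a stage fails with probability at most $z^{-\chi}$, for some $\chi>0$ and all large $z$.

The case $d(s)=0$ is trivial. Otherwise, run successive stages of sizes $z_j:=2^jZ_0$. If $h_*$ is small enough, all of them succeed except with probability at most $\sum_jz_j^{-\chi}\le\varepsilon$.

On that event, stage $j$ ends by time $\sum_{i\le j}z_i^{1/\bar\alpha}\le2z_j^{1/\bar\alpha}$. Again for $h_*$ small enough, every time $t$ in stage $j$ satisfies $t^{\alpha'}\le2z_j^{\alpha'/\bar\alpha}\le z_j/4$. Hence

$$Z_t\ge z_j/2\ge Z_0/4+t^{\alpha'}.$$

If all stages end by a finite time, the depth is infinite from then on. So this inequality holds for all $t$. ∎

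**Proof of Theorem 2.** Take $h_*$ from Lemma 4, reduced so that $h_*^{1/4}\le\min\{h,1\}$. On the event of that lemma, the basis continuation stays in $\{d\le h\}$. By (B2), the agent then coincides with it forever. So the conclusion of Lemma 4 holds for the agent from the first time $\tau$ with $d(S_\tau)\le h_*$.

We now bound $\tau$ uniformly over $d(s_0)\le H$. We may assume $\rho(v)\ge v$ and that $N:=N(H)$ is an integer. Let $B_t$ be the $t$-th iterate of $\rho$ at $H$. By (A1), $d(S_u)\le B_t$ for all $u\le t$. Choose integers $t_0<t_1<\cdots$ with

$$\sum_{t\ge t_0}\lambda^t\le\varepsilon,\qquad\beta(B_{t_i},\,t_{i+1}-t_i)\le h_*.$$

Call the block $[t_i,t_{i+1})$ a *miss* if it contains no learned action and $d(S_{t_{i+1}})>h_*$. By the coupling and (2), a miss has conditional probability at most $\eta$, given the past at time $t_i$.

Suppose that no relaxation occurs from $t_0$ on and that $\tau>t_n$. By (B1), at least $n-N$ of the first $n$ blocks are then misses. Consequently,

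$$\mathbb P[\tau>t_n]\le\varepsilon+\binom nN\eta^{\,n-N}\le2\varepsilon$$

for a sufficiently large $n$ depending on $H$. Write $T:=t_n$.

With probability at least $1-3\varepsilon$, we have $\tau\le T$, the distance is at most $B_T$ up to time $\tau$, and $d(S_t)\le e^{-(t-\tau)^{\alpha'}}$ afterwards. Since $t\mapsto t^{\alpha'}$ is subadditive, on this event

$$\forall t\quad d(S_t)\le M(H)\,e^{-t^{\alpha'}},\qquad M(H):=\max\{1,B_T\}\,e^{T^{\alpha'}}.$$

Choose $\kappa\in\mathcal K_\infty$ with $\kappa(v)\ge v^{1/4}$ for $v\le h_*$ and $\kappa(v)\ge M(\lceil v\rceil)$ for $v>h_*$. Starts with $d(s_0)\le h_*$ are covered by Lemma 4, and all other starts by the last display. Replacing $\varepsilon$ by $\varepsilon/3$ gives (6). ∎

## References

[1] P. Osinenko, G. Yaremenko, G. Malaniya, A. Bolychev, A. Gepperth. *An agent design with goal reaching guarantees for enhancement of learning.* arXiv:2405.18118, 2024.

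[2] G. Malaniya, A. Bolychev, P. Osinenko. *Critic monotone envelope for assisting reinforcement learning agents.* Revised version of arXiv:2405.18118, 2026.

[3] A. Bolychev, G. Malaniya, G. Yaremenko, A. Krasnaya, P. Osinenko. *A universal policy wrapper with guarantees.* arXiv:2505.12354, 2025.

[4] G. Malaniya, A. Bolychev, G. Yaremenko, A. Krasnaya, P. Osinenko. *Multi-CALF: a policy combination approach with statistical guarantees.* arXiv:2505.12350, 2025.

[5] R. Khasminskii. *Stochastic Stability of Differential Equations.* 2nd ed., Springer, 2012.

[6] A. R. Teel, J. P. Hespanha, A. Subbaraman. *A converse Lyapunov theorem and robustness for asymptotic stability in probability.* IEEE Transactions on Automatic Control 59, 2014.

[7] R. D. McAllister, J. B. Rawlings. *Stochastic Lyapunov functions and asymptotic stability in probability.* TWCCC Technical Report 2020-02.

[8] M. Cwikel, Y. Sagher, P. Shvartsman. *A new look at the John–Nirenberg and John–Strömberg theorems for BMO.* arXiv:1011.0766, 2010.

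[9] K. Lê. *Quantitative John–Nirenberg inequality for stochastic processes of bounded mean oscillation.* arXiv:2210.15736, 2022.
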